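\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On Paying Self-Interested Drivers to Relocate: A Short Proof of the
$(3+\varepsilon)$ Guarantee for Near-Metric Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the pay-to-control problem of Sadeghi and Smith, in which a
ride-sourcing company pays drivers to relocate and minimizes the payments plus
the weighted wait time of its customers. Their $3+o(1)$ approximation guarantee
comes from a reduction to mobile facility location, and so rests on a long
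analysis of local search. That analysis needs the payments to satisfy the
triangle inequality, and without this assumption the same local search has
unbounded ratio. We give a short, self-contained proof of the ratio
$3+\varepsilon$ when the payments are metric up to a constant distortion. This
includes every instance for which the reduction yields a metric. The proof uses
one random partition of the drivers and loses only a factor $1+\varepsilon$ on
the payments. We do not settle whether another algorithm attains
$3+\varepsilon$ for unrestricted payments.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

How long a ride-sourcing customer waits depends on where the idle drivers are.
The drivers choose these locations for their own profit, so a company that wants
them elsewhere has to cover the profit they give up. Sadeghi and
Smith~\cite{sadeghi} formulate the resulting trade-off as the
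\emph{pay-to-control} problem. Their main approximation result is a reduction to
mobile facility location (MFL)~\cite[Lemma~IV.2]{sadeghi}, from which they
conclude that the local search of Ahmadian, Friggstad and Swamy~\cite{ahmadian}
gives the ratio $3+o(1)$.

The reduction only rewrites the objective, so the difficulty of the result lies
in~\cite{ahmadian}. The result also inherits a hypothesis from that work: the
constructed MFL instance must be metric. This is not checked in~\cite{sadeghi},
and it does not hold for every model of driver profit. Here we prove the
guarantee directly, under a weaker hypothesis.

\emph{Related Work:} Arya et al.~\cite{arya} showed that multi-swap local search
is a $(3+\varepsilon)$-approximation for $k$-median. Gupta and
Tangwongsan~\cite{gupta} shortened the proof by mapping each optimal location to
the nearest current one. We use their map and their rule for reassigning
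customers.

The closest work is~\cite{ahmadian}, which is the only earlier proof of the ratio
$3+\varepsilon$ for MFL that we know. It decomposes a digraph built from this map
into paths and cycles, and averages over families of interval swaps to reach the
ratio $5+\varepsilon$. It then generates further interval swaps recursively to
reach $3+\varepsilon$. We borrow several of its devices: the digraph, the
shifting of facilities along arcs, the random choice at nodes of large in-degree,
and a demand threshold below which customers fall back on a facility that has not
moved. Cutting at a random depth is the shifting technique of Baker~\cite{baker},
and Cohen-Addad et al.~\cite{cohenaddad} cut a similar digraph into bounded
pieces for $k$-median.

With arbitrary movement costs, MFL is a case of matroid median, and the LP
rounding of Swamy~\cite{swamy} gives the ratio $8$. The best polynomial-time
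ratio we know for matroid median without opening costs is $7.081$~\cite{kls}.

\emph{Contributions:} First, we prove the ratio $3+\varepsilon$ for payments of
bounded distortion (defined in Section~\ref{sec:formulation}), using no outside
approximation result. One random partition replaces the path decomposition, the
interval swaps and the recursion of~\cite{ahmadian}. The new step is to repair
each cut through a random child. The probability of being disturbed then halves
at every branching, and the demand threshold is needed only where there is a
single child. Second, the same proof gives the factor $1+\varepsilon$ on the
payments, and a guarantee with a small additive term for payments that are only
Lipschitz. Third, we show that some hypothesis is necessary for this algorithm.
Read without one, the claim of~\cite{sadeghi} about it is false.

Section~\ref{sec:formulation} states the problem and the hypothesis.
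Section~\ref{sec:pay} gives the counterexample, the algorithm and its analysis.

\section{Problem Formulation}
\label{sec:formulation}

Let $V$ be a finite set of locations with a metric $c$ of travel times, and let
$p_a(v)$ be the probability that the next request arrives at $v$. There are $m$
drivers, initially at $q_1,\dots,q_m$. A \emph{configuration} is a tuple
$Q=(u_1,\dots,u_m)\in V^m$, and $c(v,Q)=\min_i c(v,u_i)$.

\emph{Drivers' objective:} Driving costs $\sigma>0$ per unit time. Driver $i$ has
working time $B_i$ and an expected-profit function $\mathcal V_i$, and values
waiting at $u$ at
\[
U_i(u)=\mathcal V_i\big(u,B_i-c(q_i,u)\big)-\sigma c(q_i,u).
\]
The least payment for which she accepts $u$ is therefore
$f_i(u)=\max_{w}U_i(w)-U_i(u)\ge 0$.

\emph{Provider's objective:} The total payment and the expected wait time are
\[
P(Q)=\sum_{i}f_i(u_i),\qquad D(Q)=\sum_{v\in V}p_a(v)\,c(v,Q).
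\]

\begin{problem}[Pay-to-control~\cite{sadeghi}]
\label{prob:pay}
Given $\beta\ge0$, find a configuration that minimizes $h(Q)=P(Q)+\beta D(Q)$.
\end{problem}

All data, including the values $f_i(u)$, are given as rational numbers. We write
$\mu_v=\beta p_a(v)$. For $K\ge1$, the payments have \emph{distortion at most
$K$} if there is a $\Lambda>0$ such that, for all $i$, $u$ and $v$,
\begin{align}
|f_i(u)-f_i(v)|&\le \Lambda\, c(u,v),\label{eq:lip}\\
\Lambda\, c(u,v)&\le K\big(f_i(u)+f_i(v)\big).\label{eq:sep}
\end{align}

\begin{remark}[Scope]
\label{rem:scope}
The reduction of~\cite{sadeghi} joins driver $i$ to location $u$ by an edge whose
length is the scaled payment $f_i(u)/\sigma$. The triangle inequalities for a
driver and two locations are exactly \eqref{eq:lip} and \eqref{eq:sep} with
$\Lambda=\sigma$ and $K=1$. Thus $K=1$ already covers every instance for which
the reduction yields a metric.

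Larger $K$ covers more. Suppose that each map
$u\mapsto\mathcal V_i(u,B_i-c(q_i,u))$ is $\alpha\sigma$-Lipschitz with
$\alpha<1$. Then \eqref{eq:lip} holds with $\Lambda=(1+\alpha)\sigma$, and
$f_i(u)\ge(1-\alpha)\sigma c(q_i,u)$. So the distortion is at most
$(1+\alpha)/(1-\alpha)$.
\end{remark}

\section{Pay to Control}
\label{sec:pay}

A configuration $T$ is a \emph{$p$-neighbor} of $S$ if its multiset of locations
arises from that of $S$ by replacing at most $p$ entries. The drivers may be
assigned to these locations in any way, so many more than $p$ of them may move.
This is the neighborhood searched in~\cite{ahmadian}.

\subsection{Need for a Hypothesis}

Multi-swap search is known to fail for arbitrary movement
costs~\cite[Section~7]{ahmadian}. The following instance shows the failure within
Problem~\ref{prob:pay}.

\begin{proposition}
\label{prop:gap}
For every $p\ge1$, there is an instance of Problem~\ref{prob:pay} with optimal
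cost zero in which a configuration of positive cost has no cheaper $p$-neighbor.
\end{proposition}

\begin{proof}
Let $m=p+1$ and take locations $a_i,b_i$ for $i\in\mathbb Z_m$. Set
$c(a_i,b_i)=1$, and put all other distinct locations at distance $m$. Let
$\mu_{b_i}=1$, $\mu_{a_i}=0$ and $q_i=a_i$. Let $f_i$ be zero at $a_i$ and
$b_{i+1}$, and $m$ elsewhere. These payments arise from
$\mathcal V_i(u,\cdot)=m+\sigma c(q_i,u)-f_i(u)$.

The initial configuration costs $m$. A cheaper one pays nothing, occupies every
pair $\{a_i,b_i\}$, and has some driver $i$ at $b_{i+1}$. Then driver $i-1$ must
be at $b_i$, and so on around the cycle. The resulting configuration costs zero
but has $m>p$ new locations.
\end{proof}

\subsection{Approximation Algorithm}

Fix an integer $t\ge2$, and let $L=t^2$ and $p=L^{2L}$. The algorithm is the local
search of~\cite{ahmadian}:
\begin{enumerate}
\item Start from any configuration $S$.
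\item Find a cheapest $p$-neighbor $T$ of $S$.
\item If $h(T)<\big(1-\frac1{2mt}\big)h(S)$, replace $S$ by $T$ and return to
step 2. Otherwise output $S$.
\end{enumerate}
Step 2 solves one assignment problem for each of $(m|V|)^{O(p)}$ multisets. The
logarithm of the ratio of any two positive values of $h$ is polynomial in the
input size. Hence the running time is polynomial for fixed $t$.

\subsection{Test Moves}

We compare the output $S=(s_1,\dots,s_m)$ with an arbitrary configuration
$O=(o_1,\dots,o_m)$, assuming~\eqref{eq:lip}. Let $x_v=c(v,S)$ and $y_v=c(v,O)$.
Partition $V$ into sets $N_1,\dots,N_m$, possibly empty, with $y_v=c(v,o_k)$ for
$v\in N_k$. Define
\begin{align*}
\ell_k&=c(o_k,S), & W_k&=\textstyle\sum_{v\in N_k}\mu_v,\\
r_k&=c(o_k,s_k), & C_k&=\textstyle\sum_{v\in N_k}\mu_v(x_v+y_v).
\end{align*}
For $v\in N_k$, the triangle inequality gives
\begin{equation}
\label{eq:tri}
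x_v-y_v\le\ell_k\le x_v+y_v .
\end{equation}
In particular $W_k\ell_k\le C_k$. Also $\ell_k\le r_k$.

Give each driver $k$ a \emph{parent} $\pi(k)$ with $c(o_k,s_{\pi(k)})=\ell_k$,
allowing $\pi(k)=k$, and call $k$ a \emph{child} of $\pi(k)$. A driver is
\begin{itemize}
\item a \emph{fork} if it has at least two children;
\item a \emph{relay} if it has exactly one child $k$, and $W_k\ge t\Lambda$;
\item a \emph{stop} otherwise.
\end{itemize}
Each component of the digraph with arcs $k\to\pi(k)$ contains exactly one cycle.
Fix a root on it. The \emph{depth} of a driver is the number of non-relays on the
simple path from that driver to the root, ends included.

Ideally, a driver would leave its location only when all its children move to
their locations in $O$. This can involve too many new locations, so we cut the
digraph. At a cut we either let one child take over the vacated location or, at a
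stop, leave it empty. The construction is as follows:
\begin{enumerate}
\item Choose $\rho\in\{0,\dots,L-1\}$ uniformly. Every fork and every relay
chooses a uniformly random child as its \emph{heir}. All choices are independent.
\item The \emph{seeds} are the drivers with more than $L$ children, together with
the non-relays of depth congruent to $\rho$ modulo $L$. Mark the seeds. Then
repeatedly mark the heirs of marked drivers.
\item The heirs of relays and the heirs of marked forks are \emph{substitutes}.
The \emph{target} of driver $k$ is $s_{\pi(k)}$ if $k$ is a substitute, and $o_k$
otherwise.
\item Keep the arc $k\to\pi(k)$ if $k$ is a substitute or $\pi(k)$ is unmarked,
and delete it otherwise. The weakly connected components that remain are the
\emph{groups}.
\end{enumerate}
Each group gives a \emph{test move}, which sends all its members to their
targets. Each relay gives one more test move, which sends the relay alone to
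$o_k$, where $k$ is its child. Every test move starts from $S$ and leaves the
other drivers in place. There are at most $2m$ test moves, and we identify each
with the configuration it produces.

\begin{lemma}
\label{lem:size}
Every test move is a $p$-neighbor of $S$.
\end{lemma}

\begin{proof}
The move of a relay replaces one location. In a group, the substitutes take over
the locations of distinct members, so it suffices to show that there are at most
$p$ non-substitutes.

Out-degrees are at most one, so some member $g$ is reachable from the whole group
along kept arcs. Let $k\ne g$ be a non-substitute in the group. A kept arc into a
marked driver comes from a marked substitute. Hence all drivers after $k$ on the
simple path from $k$ to $g$ are unmarked, and each has at most $L$ children.

At most $2L-2$ of them are non-relays. Indeed, the depth drops by one from each
non-relay to the next, except at most once, where the path leaves the root. So
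$2L-1$ non-relays would include $L$ consecutive depths, and thus a seed.

Since $\pi(k)$ is not a relay, $k$ is determined by the sequence of children taken
at these non-relays on the way down from $g$. The group therefore has at most
$1+L+\dots+L^{2L-2}\le p$ non-substitutes.
\end{proof}

\begin{lemma}
\label{lem:prob}
A given driver is the heir of a marked driver with probability at most $2/L$. A
given stop is marked with probability at most $3/L$.
\end{lemma}

\begin{proof}
Suppose $k$ is the heir of a marked driver, and trace the mark back. The walk
$\pi(k),\pi^2(k),\dots$ reaches a seed through distinct forks and relays, each of
which, including the seed, has the preceding driver as its heir. Relays are not
seeds, so this seed is the $n$th fork of the walk for some $n\ge1$.

The first $n-1$ forks choose the required heirs with probability at most
$2^{1-n}$. Independently, the $n$th is a seed and chooses the required heir with
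probability at most $1/L$: either it has more than $L$ children, or it is a seed
with probability $1/L$. Summing over $n$ gives $2/L$. The second claim follows
because a stop is a seed with probability $1/L$.
\end{proof}

\subsection{Proof of the Guarantee}

\begin{lemma}
\label{lem:main}
If the payments satisfy~\eqref{eq:lip}, then
\[
\Big(1-\frac1t\Big)h(S)\le P(O)+3\beta D(O)+\frac3t\sum_k(\Lambda r_k+C_k).
\]
\end{lemma}

\begin{proof}
We add up the cost changes over all test moves $T$. Let $R_k$, $F_k$ and $Z_k$ be
the indicators that $\pi(k)$ is a relay, that $k$ is the heir of a marked fork,
and that $\pi(k)$ is a marked stop, respectively.

\emph{Payments:} Driver $k$ lies in exactly one group. By~\eqref{eq:lip}, the
payment at its target is at most $f_k(o_k)+(R_k+F_k)\Lambda\ell_k$. The move of a
relay with child $k$ adds at most $\Lambda\ell_k$ to the payments. Therefore
\begin{multline}
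\label{eq:pay}
\sum_T\big(P(T)-P(S)\big)\\
\le P(O)-P(S)+\sum_k(2R_k+F_k)\Lambda\ell_k .
\end{multline}

\emph{Wait times:} Say that $T$ \emph{opens} $k$ if it is the move of the relay
$\pi(k)$, or the move of a group in which $k$ is a non-substitute. Then $o_k$ is
occupied in $T$. Exactly one move opens $k$ if $F_k=0$, and none does if $F_k=1$.

Say that $T$ \emph{closes} $i$ if it is the move of the relay $i$, or the move of
a group that contains $i$ and no substitute child of $i$. If $T$ does not close
$i$, then $s_i$ is occupied in $T$. A substitute is in the group of its parent, so
group moves close neither relays nor marked forks. In particular, each driver is
closed by at most one move.

We claim that if $T$ closes $\pi(k)$ without opening $k$, then $Z_k=1$ and $s_k$
is occupied in $T$. A move that closes a relay opens its child. A move that closes
an unmarked non-relay opens all its children, since they are non-substitutes in
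its group. A marked fork is never closed. So $\pi(k)$ is a marked stop, $T$ is the
move of its group, and $k$ is not a substitute. As $k$ is not opened, it lies
outside this group and stays at $s_k$. This proves the claim.

Now fix $v\in N_k$, and fix $i$ with $c(v,s_i)=x_v$. The change $c(v,T)-x_v$ is at
most $y_v-x_v$ if $T$ opens $k$, and at most $0$ if $T$ does not close $i$. At
most one move falls under neither case. In that move, serve $v$ from $s_{\pi(k)}$
or, if $\pi(k)$ is closed, from $s_k$. These locations are within $y_v+\ell_k$ and
$y_v+r_k$ of $v$, respectively. By~\eqref{eq:tri} and the claim, the change is at
most $2y_v+Z_kr_k$. Finally, if no move opens $k$, then $F_k=1$, and
$y_v-x_v+\ell_k\ge0$ by~\eqref{eq:tri}. In all cases,
\begin{equation}
\label{eq:wait}
\sum_T\big(c(v,T)-x_v\big)\le 3y_v-x_v+F_k\ell_k+Z_kr_k .
\end{equation}

\emph{Total:} By Lemma~\ref{lem:size} and the stopping rule,
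$\sum_T(h(T)-h(S))\ge-h(S)/t$. Multiply~\eqref{eq:wait} by $\mu_v$, sum over $v$,
and add~\eqref{eq:pay}. This gives
\[
\Big(1-\frac1t\Big)h(S)\le P(O)+3\beta D(O)+\sum_k e_k,
\]
where
\[
e_k=2R_k\Lambda\ell_k+F_k(\Lambda+W_k)\ell_k+Z_kW_kr_k .
\]
The type of $\pi(k)$ decides which one of these three terms can be nonzero. Recall
that $L=t^2$, and apply Lemma~\ref{lem:prob}.
\begin{itemize}
\item For a relay, $\Lambda\le W_k/t$, so $e_k\le 2C_k/t$.
\item For a fork, $\mathbb E[e_k]\le 2(\Lambda r_k+C_k)/t^2$.
\item For a stop, $W_k<t\Lambda$, so $\mathbb E[e_k]\le 3\Lambda r_k/t$.
\end{itemize}
Taking expectations completes the proof.
\end{proof}

\begin{theorem}
\label{thm:main}
Let $0<\varepsilon\le1$ and suppose the payments have distortion at most $K$. With
$t=\lceil20K/\varepsilon\rceil$, the output $S$ satisfies
\[
h(S)\le P(O)+3\beta D(O)+\varepsilon h(O)\le(3+\varepsilon)h(O)
\]
for every configuration $O$. The running time is polynomial for fixed $K$ and
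$\varepsilon$.
\end{theorem}

\begin{proof}
By~\eqref{eq:sep}, $\sum_k(\Lambda r_k+C_k)\le K(h(S)+h(O))$. Since
$(1+3K)/t\le\varepsilon/5$, Lemma~\ref{lem:main} gives
\[
h(S)\le P(O)+3\beta D(O)+\frac\varepsilon5\big(h(S)+h(O)\big).
\]
As $\varepsilon\le1$, this implies $h(S)\le4h(O)$. So the last term is at most
$\varepsilon h(O)$.
\end{proof}

By Remark~\ref{rem:scope}, the case $K=1$ gives the guarantee of~\cite{sadeghi}
whenever their reduction yields a metric. Taking $f_i(u)=c(q_i,u)$ gives the
$(3+\varepsilon)$-approximation for metric MFL itself.

Condition~\eqref{eq:sep} can be dropped at the price of an $\varepsilon$ fraction
of the cost of driving to $O$.

\begin{corollary}
\label{cor:lip}
Let $0<\varepsilon\le1$ and suppose the payments satisfy~\eqref{eq:lip}. In
polynomial time for fixed $\Lambda/\sigma$ and $\varepsilon$, one can find a
configuration $S$ such that, for every $O$,
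\[
h(S)\le(3+\varepsilon)h(O)+\varepsilon\sigma\sum_i c(q_i,o_i).
\]
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{thm:main} applies to any nonnegative functions that
satisfy \eqref{eq:lip} and \eqref{eq:sep}. Apply it to
$f_i(u)+\frac{\varepsilon\sigma}2c(q_i,u)$, which have distortion at most
$1+2\Lambda/(\varepsilon\sigma)$. The modified cost of $S$ is at least $h(S)$. The
first upper bound in the theorem grows by
$(1+\varepsilon)\frac{\varepsilon\sigma}2\sum_ic(q_i,o_i)$, and
$1+\varepsilon\le2$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

One random partition of the drivers shows that local search is a
$(3+\varepsilon)$-approximation for pay-to-control when the payments have bounded
distortion. For unrestricted payments this algorithm has no finite ratio, and we
have not obtained $3+\varepsilon$ by other means. Doing so would give the same
ratio for the median problem under a partition matroid: give each part as many
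drivers as its budget, with zero payment inside the part and a prohibitive payment
outside it. To our knowledge that question is open.

\end{document}
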